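# Counting and Listing Inequivalent Frequent Queries for a Fixed Bias and Database

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that discover frequent first order queries either remove redundant queries by θ-subsumption, which is NP-complete, or keep some of them. We determine what is at stake in this choice. Fix a function-free mode bias whose modes may be repeated without limit, a database and a threshold. Let $N(m)$ be the number of inequivalent frequent queries with at most $m$ atoms. As $m$ grows, only two things can happen. If every frequent query has an acyclic reduced form, then $N(m)$ is at most exponential, and θ-subsumption between frequent queries takes polynomial time. Otherwise θ-subsumption between frequent queries is NP-complete, and $N(m)=m^{(\alpha+o(1))m}$ for a positive integer $\alpha$, which we characterize. In this hard case a new algorithm, THRESHER, lists all $N(m)$ classes without repetition within $N(m)^{1+o(1)}$ steps, and never tests one query against another for subsumption. If moreover no mode has more than two inputs, then keeping the redundant queries enlarges the output only to $N(m)^{1+o(1)}$.

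## 1. Introduction

Frequent item sets owe much of their success to APRIORI (Agrawal et al., 1996), which finds each of them once and does little other work. WARMR (Dehaspe and De Raedt, 1997) carried the idea over to databases with several relations. Its patterns are queries, built according to a *bias* of mode declarations. Different queries can have the same meaning, so WARMR compares them by θ-subsumption.

Nijssen and Kok (2001) proposed to do without this expensive test. They showed that their algorithm FARMER agrees with WARMR when each predicate has a single mode. They also observed that both algorithms miss queries which need a mode twice with the same inputs. When FARMER is extended to such queries it becomes redundant, and they asked when the redundancy starts to cost more than the test it avoids.

Two basic questions lie behind this. How many frequent queries with different meanings are there? And can all of them be found, each once, in about the time needed to write them down?

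Our contribution is an asymptotic answer for every fixed function-free bias with repeatable modes, every fixed database and every threshold. A single frequent query with a cyclic reduced form forces $m^{(\alpha+o(1))m}$ inequivalent frequent queries with at most $m$ atoms, where the integer $\alpha$ is determined by the inputs of certain atoms. In that case θ-subsumption between frequent queries is NP-complete, and yet complete, non-redundant discovery takes time almost linear in the output. If there is no such query, the growth is at most exponential and θ-subsumption is easy.

Section 2 gives the definitions, states the main theorems and reviews earlier work. Section 3 introduces THRESHER and proves the upper bounds. Section 4 proves the matching lower bound in several steps. Section 5 measures the cost of omitting redundancy tests, and Section 6 concludes.

## 2. Frequent Queries

### 2.1 Queries and modes

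A bias consists of finitely many predicates with typed arguments, a key atom, and finitely many modes. A mode labels each argument of a predicate as an input ($+$), an output ($-$) or a constant ($\#$). There are finitely many constants and no function symbols. We denote the largest arity by $a$. The key variables and the constants are called *fixed terms*. The word *variable* is reserved for the other variables.

**Definition 1** *A finite atom set is a* query *if its atoms can be ordered and given modes such that:*

- *every input is a key variable or a variable of an earlier atom;*
- *the outputs of an atom are distinct new variables;*
- *every $\#$ position holds a constant.*

*Given such an order and modes, the* fan-in *of an atom is the number of its input positions that hold variables.*

We do not limit how often a mode is used. The number of atoms is the only measure of size.

We write $Q\succeq Q'$ if $Q\theta\subseteq Q'$ for a substitution $\theta$ that leaves the fixed terms alone. Variables may be sent to fixed terms. Two sets are *equivalent* if each subsumes the other. A substitution is *faithful* on $Q$ if it sends the variables of $Q$ to distinct variables, so that $Q\theta$ is an alphabetic variant of $Q$.

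A set is *reduced* if it is equivalent to none of its proper subsets. Every $Q$ has an equivalent reduced subset $C$, its *reduced form*. It is unique up to alphabetic variants, and $Q\theta=C$ for some $\theta$ that is the identity on $C$ (Plotkin, 1969; Hell and Nešetřil, 2004). The reduced form of a query need not be a query.

The *support* of an atom set is the number of key values for which it can be satisfied in the database. The set is *frequent* if its support reaches the threshold. If $Q\succeq Q'$ and $Q'$ is frequent, then so is $Q$. Let $N(m)$ be the number of equivalence classes that contain a frequent query with at most $m$ atoms. In all asymptotic notation the bias, the database and the threshold are fixed, and $m\to\infty$.

### 2.2 The exponent

The *incidence graph* of an atom set has the atoms and the variables as nodes, with one edge for each occurrence of a variable in an atom. The atoms of one connected component form a *block*. A *cycle* is a cycle of this multigraph, and its *length* is its number of atoms. A variable repeated within an atom thus gives a cycle of length one. Blocks of queries are queries, and so are unions of queries with disjoint variables.

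**Definition 2** *If every frequent query has an acyclic reduced form, put $\alpha=0$. Otherwise consider all frequent queries $W$, with all their valid orders and modes, and all reduced forms $C\subseteq W$. Let $\alpha+1$ be the largest fan-in, in $W$, of an atom that lies in a cyclic block of $C$.*

In the second case $\alpha\ge1$, because the last atom of a cycle has both of its occurrences on that cycle at input positions.

**Example 1** Take $key(X)$ and the modes $tr\_user(+,-)$, $user\_prop(+,\#)$ and $knows(+,+)$. Suppose that "some user knows some user" is frequent.

If no user has a property, and no user both knows and is known, then there are just three classes of frequent queries, and $\alpha=0$.

Suppose instead that "some user with properties 1, 2 and 3 knows some user" is frequent. Then so is the query with the atoms
$$tr\_user(X,Y_i),\ tr\_user(X,Z_i),\ user\_prop(Y_i,i),\ knows(Y_i,Z_i),\ knows(Y_{i+1},Z_i)$$
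for $i=1,2,3$, where $Y_4=Y_1$. This query is reduced and cyclic, so $\alpha=1$. WARMR never finds it, since adding a second user is always a redundant step.

Our main results are the following.

**Theorem 3** *Fix a bias, a database and a threshold.*

1. *If $\alpha=0$, then $N(m)\le 2^{O(m)}$, and θ-subsumption between frequent queries can be decided in polynomial time.*
2. *If $\alpha\ge1$, then*
$$m^{\alpha m}(\log m)^{-O(m)}\ \le\ N(m)\ \le\ m^{\alpha m}\,2^{O(m)},$$
*and θ-subsumption and equivalence remain NP-complete when both inputs are frequent queries.*

**Theorem 4** *There is an algorithm which, given a bias, a database and a threshold, lists exactly one shortest query from every class of frequent queries. For each fixed input, the classes counted by $N(m)$ have all appeared after $m^{\alpha m}2^{O(m)}$ steps. If $\alpha\ge1$, this is $N(m)^{1+o(1)}$.*

The algorithm is given neither $\alpha$ nor a size bound, and it runs indefinitely. If $\alpha$ and $m$ are supplied, it can stop within the stated time.

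### 2.3 Earlier work

Goethals and Van den Bussche (2002) asked for classes of queries that can be generated efficiently up to equivalence. The positive results that we know restrict the shape of the queries, for example to rooted trees (Dries and Nijssen, 2012) or to bounded treewidth (Ramon et al., 2011). Ramon and Nijssen (2009) list arbitrary monotone graph classes with polynomial delay, but up to isomorphism, which corresponds to removing alphabetic variants only.

Jumps in growth rates are well known for hereditary graph classes (Balogh et al., 2000). Such results do not count meanings: the first database of Example 1 has factorially many frequent queries but three classes.

The closest structural results concern the homomorphism order. Every interval of graphs other than a gap contains every countable partial order (Fiala et al., 2017). Hubička et al. (2022) decide when this happens for oriented paths and trees. These papers involve no modes and do not determine growth rates.

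We borrow several ideas from that area. Lemma 10 adapts the sparse incomparability lemma (Nešetřil and Rödl, 1989; Feder and Vardi, 1998) to modes. Lemma 11 is in the spirit of Häggkvist and Hell (1993). Joining incomparable pieces by long paths is a form of the indicator construction, as used by Fiala et al. (2017).

## 3. THRESHER

THRESHER treats all candidates together. It connects them by the elementary refinement steps of inductive logic programming (Nienhuys-Cheng and de Wolf, 1997), and recognizes the reduced ones from the strongly connected components of the resulting graph. The candidates must be chosen so that this graph is small and still contains the necessary paths.

### 3.1 Candidates

Let $r\ge1$. An atom set is *$r$-narrow* if its atoms can be written in an order in which each atom contains at most $r$ occurrences of variables other than first occurrences. Its *width* is the least such $r\ge 1$. Subsets of $r$-narrow sets are $r$-narrow.

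An atom set is *$r$-light* if each block with $k$ atoms and $v$ variables contains at most $v+rk$ occurrences of variables. For this it suffices that one can mark at most one occurrence of every variable so that each atom has at most $r$ unmarked occurrences of variables. In particular, $r$-narrow sets are $r$-light.

**Lemma 5** *Up to alphabetic variants there are at most $m^{(r-1)m}2^{O(m)}$ $r$-light sets with at most $m$ atoms. They can be listed within a time bound of the same form.*

**Proof** Take a block with $k$ atoms and $v$ variables. A spanning tree of its incidence graph has $v+k-1$ edges, so it misses at most $(r-1)k+1$ occurrences. The tree, labelled with predicates, argument positions and fixed terms, can be chosen in $2^{O(k)}$ ways. Each missing occurrence can be filled in at most $ak$ ways. This gives $k^{(r-1)k}2^{O(k)}$ descriptions of blocks. Multiply over the blocks and sum over the at most $2^m$ sequences of block sizes.

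To list the sets, run through the descriptions. An atom set can be encoded as a graph with $O(m)$ vertices, and graphs on $n$ vertices have canonical forms computable in time $\exp(n^{1/2+o(1)})$ (Babai and Luks, 1983). These canonical forms remove the alphabetic variants. ■

**Lemma 6** *The reduced form of a frequent query is $(\alpha+1)$-narrow.*

**Proof** Order each acyclic block by distance from one of its atoms. Each atom then has at most one occurrence that is not a first occurrence. Order each cyclic block as in the query. An occurrence that is not first in the block is not first in the query, so it is an input. By Definition 2 an atom has at most $\alpha+1$ of these. ■

The two lemmas give the upper bounds on $N(m)$ in Theorem 3.

### 3.2 Search

The directed graph $\mathcal G(r,m)$ has as nodes the $r$-light sets with at most $m$ atoms, up to alphabetic variants. It has an arc from node $Q$ to node $Q'$ in two cases:

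- $Q'$ arises from $Q$ by replacing at most $a$ variables by terms of $Q$;
- $Q$ arises from $Q'$ by deleting one atom.

In both cases $Q\succeq Q'$. Each node gives rise to polynomially many arcs, so the graph can be built in time $m^{(r-1)m}2^{O(m)}$.

**Lemma 7** *An $r$-narrow node $Q$ of $\mathcal G(r,m)$ is reduced if and only if its strongly connected component contains no set with fewer atoms.*

**Proof** If the component contains a smaller set $Q'$, then $Q\succeq Q'\succeq Q$. The composed substitution maps $Q$ onto a proper subset, so $Q$ is not reduced.

Conversely, let $Q\theta=C\subsetneq Q$, with $\theta$ the identity on $C$. Let $A_1,\dots,A_k$ be an $r$-narrow order of $Q$. Let $\theta_i$ be the restriction of $\theta$ to the variables of $A_1,\dots,A_i$. Then
$$Q\theta_i=C\cup\{A_j\theta_i : j>i,\ A_j\notin C\}.$$
In these atoms, mark the positions that were first occurrences in $Q$. If two atoms coincide, keep one of them. A variable at a marked position either belongs to $C$ or first occurs after $A_i$, so $\theta_i$ has not changed it. The marked variables are therefore distinct, and $Q\theta_i$ is $r$-light.

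The set $Q\theta_i$ arises from $Q\theta_{i-1}$ by applying $\theta$ to the variables that first occur in $A_i$. There are at most $a$ of them, and they go to terms of $C$. Hence there is a path from $Q$ to $C$. Adding the atoms of $Q\setminus C$ one at a time gives a path back through $r$-narrow sets. ■

It remains to return from a reduced set to the bias.

**Lemma 8** *Given a reduced set $C$, one can find a shortest query equivalent to $C$, or decide that there is none, in time $2^{O(|C|)}$.*

**Proof** Let $Q$ be a shortest such query. We may assume that $C\subseteq Q$ and $Q\theta=C$, with $\theta$ the identity on $C$. For each term $t$ that is the image of a variable, let $t^\circ$ be a variable with image $t$ that is introduced earliest.

In the atoms outside $C$, replace each input variable $x$ by $(x\theta)^\circ$. The result is a query in the same order. It contains $C$, and $\theta$ maps it into $C$. So we may take it as $Q$.

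Now every variable other than the $t^\circ$ and the variables of $C$ occurs only once. Describe an atom by its image in $C$ and, for each position with image $t$, by the first of the following that applies: the position holds $t$, it holds $t^\circ$, or it holds a variable that occurs only once. If two atoms had the same description, the later one would lie outside $C$ and introduce only unused variables. It could then be dropped.

So $Q$ is given by a subset of at most $3^a|C|$ descriptions. Try all subsets that include $C$. Each describes a set equivalent to $C$, and dynamic programming over its subsets decides whether it is a query. ■

```
Thresher(r)
for m := 0, 1, 2, ... do
  build G(r,m) and compute its strongly connected components
  for all nodes C with exactly m atoms and width exactly r do
    if no node in the component of C has fewer atoms then
      if C is frequent and equivalent to a query then
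        output a shortest such query
```

Figure 1: One process of THRESHER.

THRESHER runs the process of Figure 1 for $r=1,\dots,a$, giving the processes one step each in turn.

**Proof of Theorem 4** A class determines the size and the width of its reduced form. By Lemmas 7 and 8, each class of frequent queries is therefore output exactly once.

Strongly connected components take linear time (Tarjan, 1972). The width of a node is found by dynamic programming over subsets, and its support by trying all assignments. For a fixed database both take time $2^{O(m)}$. So process $r$ completes its rounds up to $m$ in time $m^{(r-1)m}2^{O(m)}$.

By Lemma 6, a class counted by $N(m)$ is output in one of these rounds by a process with $r\le\alpha+1$. Sharing time costs only a factor $a$. The last assertion follows from the lower bound in Theorem 3, which we prove next. ■

## 4. Growth vs θ-subsumption

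We first complete the case $\alpha=0$, by the usual consistency argument (Dalmau et al., 2002). To test $Q\succeq Q'$, give each variable of $Q$ the list of all terms of $Q'$. Delete $t$ from the list of $x$ whenever some atom containing $x$ cannot be mapped into $Q'$, within the current lists, with $x\mapsto t$. When nothing changes any more, accept if every atom can still be mapped.

If $Q\succeq Q'$, this procedure accepts. If it accepts, the acyclic reduced form $C\subseteq Q$ can be mapped into $Q'$ atom by atom, in the order of Lemma 6. Then $Q\succeq C\succeq Q'$.

From now on $\alpha\ge1$. Following Definition 2, fix a frequent query $W$, a reduced form $C\subseteq W$, a cyclic block $K$ of $C$, and an atom $J\in K$ of fan-in $r=\alpha+1$. Put $g=|K|$.

The standard constructions meet two obstacles. A variable is introduced only once, so queries cannot be glued by identifying variables. Also, a substitution can break a long path by sending a variable to a fixed term. We proceed in four steps:

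1. We remove the short cycles of $W$ without leaving the bias.
2. We choose four connected atom sets on which the relevant substitutions must be faithful.
3. We link them by copies of $J$, and show that substitutions respect the resulting distances.
4. We use these distances to encode directed graphs and to count classes.

### 4.1 Removing short cycles

Call an atom set *sparse* if it subsumes $C$ and has no cycle of length at most $g$. Sparse sets are frequent. We write $\sqcup$ for a union in which the variables have been renamed apart.

**Lemma 9** *If $U$ is sparse, then $K\not\succeq U\sqcup(C\setminus\{J\})$.*

**Proof** Extend any substitution of $K$ into $C$ by the identity on the other blocks. As $C$ is reduced, the extension maps $C$ onto $C$, and so permutes its variables. Thus every substitution of $K$ into $C$ is faithful, and $K\not\succeq C\setminus\{J\}$.

The set $U\sqcup(C\setminus\{J\})$ subsumes $C$, so a substitution of $K$ into it is faithful too. The image is connected and must lie in $U$. But it contains a cycle of length at most $g$. ■

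**Lemma 10** *For all $h,k\ge1$ there is a query $R\succeq W$ without cycles of length at most $h$, such that $R\succeq T$ implies $W\succeq T$ for every atom set $T$ with at most $k$ terms.*

**Proof** Let $A_1,\dots,A_t$ be a valid order of $W$. Put
$$\delta_0=1,\qquad \delta_i=\frac{\delta_{i-1}^a}{4k^a},\qquad \lambda=\lceil 8a/\delta_t^a\rceil,\qquad n_i=\lambda^i n,$$
where $n$ is large.

For $i=1,\dots,t$, make $n_i$ copies of $A_i$ with new outputs. If $v$ is an output of $A_i$, let $X_v$ be the set of its $n_i$ copies. Where $A_i$ has an input variable $v$, each copy receives a uniformly random element of $X_v$. These choices are independent for all copies and positions. Fixed terms are kept. We establish two properties that hold with probability tending to one.

*Large sets support many copies.* Choose $Y_v\subseteq X_v$ with $|Y_v|\ge\delta_{i-1}|X_v|$ for the input variables $v$ of $A_i$. By the Chernoff bound, at least $\delta_{i-1}^an_i/2$ copies of $A_i$ take their inputs from these sets, except with probability at most
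$$\exp(-\delta_{i-1}^an_i/8)\le \exp(-an_{i-1}).$$
There are at most $2^{an_{i-1}}$ choices of the sets. So the property holds for all $i$ and all choices at once.

*Few copies depend on short cycles.* Form a multigraph on the copies, with an edge from each copy to the introducer of the variable at each of its input positions. Call a copy *bad* if it lies on a cycle with at most $2h$ edges, or uses an output of a bad copy. A bad copy lies in a connected subgraph with $\ell$ nodes and $\ell$ edges, for some $\ell\le 2h+t$. There are $O(n^\ell)$ possible such subgraphs, each present with probability at most $n^{-\ell}$. So the expected number of bad copies is $O(1)$, and by Markov's inequality at most $\sqrt n$ are bad.

Fix an outcome with both properties, and let $R$ consist of the copies that are not bad. It is a query, and $R\succeq W$. Contracting each variable into its introducer would turn a cycle of $R$ of length at most $h$ into a nonempty closed trail with at most $2h$ edges. So $R$ has no such cycle.

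Now let $R\theta\subseteq T$. For the outputs $v$ of $A_i$, we choose inductively sets $Y_v\subseteq X_v$ of variables of $R$, with $|Y_v|\ge\delta_i|X_v|$, on which $\theta$ is constant. At step $i$, at least $\delta_{i-1}^an_i/4$ copies of $A_i$ in $R$ take their inputs from the sets already chosen. At least $\delta_in_i$ of them agree on the images of their outputs. These outputs form the new sets. Sending each $v$ to the value of $\theta$ on $Y_v$ maps $W$ into $T$. ■

An atom set is *$s$-treelike* if it can be partitioned into parts of at most $s$ atoms, such that the graph joining each part to its variables is a forest. Acyclic sets are 1-treelike.

**Lemma 11** *For each $s$ there is a finite sparse set $T_s$ such that $U\succeq T_s$ for every sparse $s$-treelike set $U$.*

**Proof** A *tile* is a sparse set of at most $s$ atoms together with a substitution $\gamma$ into $C$. Up to renaming there are finitely many tiles. Form a bipartite multigraph $\Gamma$ on the tiles and the terms of $C$, in which each variable $x$ of a tile gives an edge from that tile to $x\gamma$.

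Finite multigraphs have finite covering graphs of arbitrarily large girth, by the residual finiteness of free groups. Take a cover $\Gamma'$ of $\Gamma$ with girth greater than $2g$. Regard each node above a term as a new variable. For each node above a tile, take a copy of the tile whose variables are the corresponding neighbours of that node. Let $T_s$ be the union of these copies.

Projection shows that $T_s\succeq C$. A cycle of length at most $g$ cannot lie in one copy, since tiles are sparse. It would therefore give a nonempty closed trail with at most $2g$ edges in $\Gamma'$, which is impossible. So $T_s$ is sparse.

Given $U$, a substitution of $U$ into $C$ turns its parts into tiles. It thereby maps the forest of parts and variables into $\Gamma$. A map from a forest lifts to any cover, and the lift to $\Gamma'$ is a substitution of $U$ into $T_s$. ■

### 4.2 Atom sets that cannot collapse

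We will choose numbers $1=s_{-1}\le s_0\le s_1\le s_2\le s_3$ in turn. The following two notions depend only on the numbers before $s_i$.

- A query is *$i$-smooth* if it is sparse and, when $i\ge1$, all its subsets with at most $s_{i-1}$ atoms are $s_0$-treelike.
- A connected atom set is *$i$-admissible* if it is sparse and $s_{i-1}$-treelike, or if it is contained in an $i$-smooth query.

**Lemma 12** *For $i=0,1,2,3$ one can choose a connected $i$-smooth query $P_i$, a connected set $M_i\subseteq P_i$ and a number $s_i\ge\max(s_{i-1},g,|P_i|)$ such that:*

1. *$M_i$ is not $s_{i-1}$-treelike, and $M_i\not\succeq C\setminus\{J\}$;*
2. *if all blocks of $M_i\theta$ are $i$-admissible, then $\theta$ is faithful on $M_i$.*

**Proof** Put $T=T_{s_{i-1}}\sqcup(C\setminus\{J\})$. By Lemma 9, $W\not\succeq T$. Lemma 10, with $h=\max(g,s_{i-1})$, gives an $i$-smooth query that does not subsume $T$. One of its blocks does not subsume $T$, and this block is $i$-admissible.

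Among all $i$-admissible sets that do not subsume $T$, let $M_i$ have the fewest variables. Property 1 follows from Lemma 11 and the definition of $T$. Hence $M_i$ lies in an $i$-smooth query. Let $P_i$ be the block of that query containing $M_i$, and choose $s_i$ large enough.

For property 2, note that $M_i\theta\not\succeq T$. Some block of $M_i\theta$ therefore does not subsume $T$. By minimality, this block has at least as many variables as $M_i$. So $\theta$ is faithful. ■

Fix a substitution of each $P_i$ into $C$. By property 1, it sends some atom of $M_i$ to $J$. At the $r$ input positions where $J$ has variables, this atom has variables too. We call them *ports* $1,\dots,r$ of $P_i$.

### 4.3 Linking

A *layout* $H$ is a finite hypergraph whose nodes have levels in $\{0,1,2,3\}$ and whose *links* are ordered $r$-tuples of distinct nodes. Distances are measured in links. Nodes of positive level are called *marked*. With $s=s_3$, we require that:

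- every cycle of distinct nodes and distinct links has more than $s$ links;
- distinct marked nodes have distance more than $s$.

The query $\Lambda(H)$ contains a separate copy of $P_i$ for every node of level $i$, called the *piece* of that node. For each link $(v_1,\dots,v_r)$ it also contains a *link atom*. This is a copy of $J$ with new outputs, whose $j$th variable input is port $j$ of the piece of $v_j$. Writing the link atoms last shows that $\Lambda(H)$ is indeed a query. Sending them to $J$ shows that $\Lambda(H)\succeq C$, so $\Lambda(H)$ is frequent.

The *home* of a variable is the node whose piece contains it. For an output of a link atom it is the first node of the link. Variables that share an atom have homes at distance at most one.

**Lemma 13** *The query $\Lambda(H)$ is sparse. If a subset of it has at most $s$ atoms and meets every piece in a $t$-treelike set, then the subset is $t$-treelike.*

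**Proof** A cycle that leaves a piece enters and leaves each of its link atoms through ports of different nodes. If it used at most $s$ link atoms, it would yield a cycle of $H$ with at most $s$ links. Cycles of length at most $g\le s$ thus lie inside pieces, where there are none.

For the second claim, keep the given parts and make each link atom a part of its own. The same argument applies to the graph of parts and variables. ■

**Lemma 14** *Let $\Lambda(H)\theta\subseteq\Lambda(H')$. There is a map $\varphi$ from the nodes of $H$ to those of $H'$ such that, for each node $v$ of level $i$:*

1. *all variables of the copy of $M_i$ at $v$ go to variables whose homes are within distance $s$ of $\varphi(v)$;*
2. *if $i\ge1$, then $\varphi(v)$ has level $i$.*

**Proof** Identify $M_i$ with its copy at $v$, and let $B$ be a block of $M_i\theta$. It is sparse and has at most $s_i$ atoms. We show that it is $i$-admissible. For $i=0$ this holds because $\Lambda(H')$ is a sparse query. For $i\ge1$ there are two cases.

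*The block has no atom in a piece of level $i$.* Pieces of lower level have at most $s_{i-1}$ atoms. A piece of level $j>i$ meets $B$ in at most $s_i\le s_{j-1}$ atoms, and so in an $s_0$-treelike set. By Lemma 13, $B$ is $s_{i-1}$-treelike.

*The block has an atom in the piece of a node $v'$ of level $i$.* All variables of $B$ have homes within distance $s$ of $v'$, so none has its home at another marked node. Obtain $H''$ from $H'$ by resetting all other marked nodes to level 0. Then $B\subseteq\Lambda(H'')$, and $\Lambda(H'')$ is $i$-smooth by Lemma 13.

By Lemma 12, $\theta$ is faithful on $M_i$. So $M_i\theta$ is a single block that is not $s_{i-1}$-treelike. For $i\ge1$ the second case must apply, and we put $\varphi(v)=v'$. For $i=0$, let $\varphi(v)$ be the home of any variable of $M_0\theta$. ■

Put $L=2s+2$. A *tether* from $u$ to $v$ is a path $u=z_0,z_1,\dots,z_L=v$ whose interior nodes are new and have level 0. Each pair of consecutive nodes lies in a link. In that link the node with even index comes first, the node with odd index comes second, and $r-2$ new nodes of level 0 follow.

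Consider port 1 of $z_0$, port 2 of $z_1$, port 1 of $z_2$, and so on. Consecutive ones share an atom, and by Lemma 14 all of them are sent to variables. Therefore
$$\operatorname{dist}(\varphi(u),\varphi(v))\le L+2s<2L\quad\text{if a tether joins }u\text{ and }v. \tag{1}$$
In the same way,
$$\operatorname{dist}(\varphi(u),\varphi(v))\le 2s+1\quad\text{if }u\text{ and }v\text{ share a link}. \tag{2}$$

For a directed graph $G$, the layout $H(G)$ has a node of level 1 for each vertex. For each arc $(u,v)$ it has a new node $y$ of level 2, a new node $z$ of level 3, and tethers from $u$ to $y$, from $y$ to $z$ and from $z$ to $v$.

**Theorem 15** *There is a homomorphism from $G$ to $G'$ if and only if $\Lambda(H(G))\succeq\Lambda(H(G'))$.*

**Proof** A homomorphism induces a substitution, piece by piece and link by link.

Conversely, take $\varphi$ from Lemma 14. In $H(G')$, distinct marked nodes at distance less than $2L$ are joined by a tether. Since $\varphi$ preserves the levels of marked nodes, (1) shows that it sends the ends of each tether to the ends of a tether. A node of level 2 or 3 is tethered to just one node of each of the other two positive levels. So the nodes $u,y,z,v$ of an arc go to the corresponding nodes of a single arc of $G'$. ■

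Regard undirected graphs as symmetric directed graphs, and let $K_3$ be the triangle. A graph $G$ is 3-colourable exactly when $\Lambda(H(G))\succeq\Lambda(H(K_3))$. This in turn holds exactly when $\Lambda(H(G\sqcup K_3))$ and $\Lambda(H(K_3))$ are equivalent. These queries are frequent and can be built in polynomial time. This proves the NP-completeness claims of Theorem 3.

### 4.4 Counting

Theorem 15 spends many atoms on each arc, which would lose a constant factor in the exponent. We therefore use it only to pin down $o(m)$ nodes, and spend all remaining atoms on links.

**Theorem 16** *If $\alpha\ge1$, then $N(m)\ge m^{\alpha m}(\log m)^{-O(m)}$.*

**Proof** Put $n=\lfloor m/\log m\rfloor$, and let $G$ be the directed path on the vertices $1,\dots,rn$. Extend $H(G)$ by a tether from each vertex $p$ to a new node $x_p$ of level 0. The resulting query has at most $bn$ atoms, for an integer constant $b$. Split the nodes $x_p$ into groups $X_1,\dots,X_r$ of size $n$.

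We add a set $E\subseteq X_1\times\dots\times X_r$ of $k=m-bn$ links, one link at a time. The $j$th node of a new link may be any node of $X_j$ that meets two conditions:

- it lies in fewer than $\lceil4m/n\rceil$ of the links added so far;
- it has distance more than $s$ from the nodes already chosen for this link.

The first condition excludes at most $n/4$ nodes. It also keeps all degrees $O(\log m)$, so a ball of constant radius has $(\log m)^{O(1)}$ nodes. For large $m$ the second condition therefore excludes at most $n/4$ nodes. We obtain at least
$$\frac{(n/2)^{rk}}{k!} \tag{3}$$
different sets $E$.

No cycle with at most $s$ links is created. A path between distinct marked nodes that uses a link of $E$ traverses two whole tethers. So each $E$ gives a layout $H_E$, in which distinct marked nodes at distance less than $2L$ are still joined by a tether. The query $\Lambda(H_E)$ is frequent and has at most $m$ atoms.

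Fix $E'$, and suppose that $\Lambda(H_E)\succeq\Lambda(H_{E'})$. As in Theorem 15, $\varphi$ induces a homomorphism of the directed path $G$ to itself. Hence $\varphi(p)=p$ for every vertex $p$.

Let $(x_{p_1},\dots,x_{p_r})\in E$. Apply (1), (2) and (1) along $p_1,x_{p_1},x_{p_j},p_j$. This shows that the distance between $p_1$ and $p_j$ in $H_{E'}$ is at most $2L+6s+1$. So $E$ is contained in a set of at most $n(\log m)^{O(1)}$ tuples that depends only on $E'$. The number of possible $E$ is at most
$$\frac{\big(n(\log m)^{O(1)}\big)^k}{k!}. \tag{4}$$

Dividing (3) by (4) gives
$$N(m)\ge\big(n^{r-1}(\log m)^{-O(1)}\big)^k.$$
Since $r-1=\alpha$ and $k=m-O(m/\log m)$, this is the stated bound. ■

The proofs of Theorems 3 and 4 are now complete.

## 5. Omitting θ-subsumption

We return to the question of Nijssen and Kok. Let $V(m)$ be the number of frequent queries with at most $m$ atoms when only alphabetic variants are identified.

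We also consider a generator that does not even remove alphabetic variants. In an ordered query, let the *parent* of an atom be the latest atom that introduced one of its input variables, or the key if there is none. Call the order *depth-first* if it is a preorder traversal of this tree. Every query has such an order: after writing an atom, treat recursively all atoms for which it supplied the last missing input. This is the ordering of Nijssen and Kok (2001, Figure 9), with ties broken arbitrarily. Let $F(m)$ count the frequent depth-first sequences of at most $m$ atoms, with variables named in order of appearance. Then $N(m)\le V(m)\le F(m)$.

Let $\omega+1$ be the largest fan-in of any atom in any frequent query.

**Theorem 17** *If $\omega\ge1$, then both $V(m)$ and $F(m)$ equal $m^{(\omega+o(1))m}$.*

**Proof** The ordered tree, the modes, the fixed terms and one input from each parent can be chosen in $2^{O(m)}$ ways. Each atom has at most $\omega$ further variable inputs, with at most $am$ choices each. So $F(m)\le m^{\omega m}2^{O(m)}$.

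For the lower bound, take a frequent query with an atom of fan-in $r=\omega+1$. Take $r$ groups of $n=\lfloor m/\log m\rfloor$ disjoint copies of this query. Add $k=m-O(n)$ copies of the atom, with new outputs and distinct input tuples. Each takes its $j$th variable input from the corresponding variable of a copy in group $j$. This gives $\binom{n^r}{k}$ frequent queries.

A renaming onto a fixed one of these can act on the $O(n)$ variables of the groups in at most $(am)^{O(n)}=2^{O(m)}$ ways. That action determines the set of added input tuples. Hence $V(m)\ge\binom{n^r}{k}2^{-O(m)}=m^{(\omega-o(1))m}$. ■

Together with Theorem 3 this gives:

**Corollary 18** *If $\alpha\ge1$, then $V(m)$ and $F(m)$ both equal $N(m)^{\omega/\alpha+o(1)}$. In particular, suppose that no mode has more than two inputs. Then for each fixed database and threshold, θ-subsumption between frequent queries takes polynomial time, or $F(m)=N(m)^{1+o(1)}$.*

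Example 1 shows both situations. In its first database, a polynomial test reduces $m^{(1+o(1))m}$ queries to three. In its second, an NP-complete test leaves the exponent unchanged.

## 6. Conclusions and further work

We determined the growth exponent of the number of inequivalent frequent queries for every fixed function-free bias with repeatable modes, database and threshold. It is always an integer. When it is positive, θ-subsumption between frequent queries is NP-complete, but complete and non-redundant discovery takes almost linear time in the output. The counting results use only that generalizations of frequent queries are frequent, so they hold for every constraint with this property.

The bounds are asymptotic in the size of the queries, and their constants are large and depend on the database. THRESHER stores its whole graph, and we have not implemented it. Several questions remain:

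- Is $\alpha$ computable from the bias, the database and the threshold?
- When $\alpha=0$, we obtain time $2^{O(m)}$. Is time polynomial in $m$ and $N(m)$ always possible?
- When $\alpha\ge1$, can the overhead of $(\log m)^{O(m)}$ per class be made polynomial?
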